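\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{Def}[theorem]{Definition}
\newtheorem{Claim}[theorem]{Claim}
\newtheorem{Fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}
\newenvironment{Proof}{\medbreak\noindent{\bf Proof:~}}
  {\unskip\nobreak\hfill$\square$\par\medbreak}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Opt}{\textup{\textsc{Opt-FRW}}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the deviation trade-off in Adversarial Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A random sequence of $\pm1$ bits is $\delta$-unpredictable if no bet on an
interval of length $m$, placed after seeing the earlier bits, earns more than
$\delta\sqrt m$ in expectation. Panigrahy and Popat showed that the sum of $T$
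such bits can have magnitude $\sqrt T(1+\Theta(\delta\log T))$ and no more, the
optimum being attained by a fractal random walk. We give a short, self-contained
proof of their theorem. Instead of following the second and fourth moments of
the fractal walk, we follow its largest possible covariance with a simple random
walk. This quantity obeys a linear recurrence, and one application of H\"older's
inequality then gives high deviation with constant probability.

In addition, we prove unpredictability one bit at a time, with no decomposition
of intervals. All constants are explicit, and the recursion may start from
single bits.
\end{abstract}

\section{Introduction}

Suppose that an adversary reveals random bits $X_1,\dots,X_T\in\{-1,1\}$ in
order. At some moment an algorithm commits to guesses for the next $m$ bits,
winning one unit for each right guess and losing one for each wrong guess. The
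adversary wants the \emph{height} $h(X)=X_1+\dots+X_T$ to be large in absolute
value, while giving away as little as possible. The quantity $|h(X)|$ is called
the \emph{deviation}. Fair coin tosses give nothing away, and their deviation is
of order $\sqrt T$. How much more can the adversary obtain by conceding a small
advantage on every interval? Panigrahy and Popat~\cite{PP} posed this question
using the following notion.

\begin{Def}\label{unpredictable}
The distribution of $X\in\{-1,1\}^T$ is $\delta$-unpredictable if for every
interval $I=[a+1,a+m]\subseteq[1,T]$, every history $s\in\{-1,1\}^a$ of positive
probability and every guess $y\in\{-1,1\}^I$,
\[
 \E\Big[\sum_{t\in I}y_tX_t\ \Big|\ (X_1,\dots,X_a)=s\Big]\le\delta\sqrt m .
\]
\end{Def}

They found that the answer is $\sqrt T(1+\Theta(\delta\log T))$. The extremal
distribution is their Optimal Fractal Random Walk (\Opt). It starts from uniform
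blocks of length $l$ and repeatedly joins two independent blocks of length $n$.
At each join, about $\delta\sqrt n$ positions of the second block are set to the
sign of the height of the first. Section~\ref{construct} has the exact
definition.

\subsection{Main results}\label{results}

We prove the main theorem of~\cite{PP} in the following explicit form.
Logarithms are to base $2$.

\begin{theorem}\label{main}
(Theorems \ref{deviation}, \ref{unpred} and \ref{upper})
Let $T=2^kl$, where $k,l$ are positive integers with $l\le T^{3/4}$, and let
$0<\delta\le\sqrt l/20$. Then $\Opt_{l,\delta}(T)$ is $10\delta$-unpredictable,
and its deviation is at least $\sqrt T\,(1+\frac{\delta}{32}\log T)$ with
probability at least an absolute positive constant.

Conversely, for all $T$ and $\delta$, every $\delta$-unpredictable distribution
on $\{-1,1\}^T$ has root-mean-square deviation, and hence expected deviation, at
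most $\sqrt T\,(1+\frac\delta2\lceil\log T\rceil)$.
\end{theorem}

The analysis in~\cite{PP} takes $l=T^{3/4}$ (misprinted there as $T^{-3/4}$). For
that choice our hypothesis on $\delta$ is just $\delta\le T^{3/8}/20$. For
$\delta\le1/20$ we may also take $l=1$.

Most of the work in the original proof goes into the lower bound on the
deviation. To see why, pretend that joining blocks of heights $A$ and $B$ gives
height exactly
\[
 H=A+B+\delta\sqrt n\,\sgn A .
\]
The second moment gains $2\delta\sqrt n\,\E|A|$. To use this gain one must know
that $\E|A|$ is comparable to $\sqrt{\E[A^2]}$ at every level. In~\cite{PP} this
is obtained from a second recurrence, for the fourth moment, and an
interpolation inequality. Both recurrences are nonlinear. They are run on an
auxiliary integer-valued process, and a Chernoff bound transfers the conclusion
to sequences of bits.

We avoid these steps by multiplying $H$ by a simple random walk rather than by
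itself. Couple $A$ and $B$ to independent $n$-step walks $U$ and $V$ so that the
signs agree. Then $U+V$ is a $2n$-step walk and, apart from the case $A=0$,
\[
 \E[H(U+V)]=\E[AU]+\E[BV]+\delta\sqrt n\,\E|U| .
\]
The unknown $\E|A|$ has been replaced by the known $\E|U|=\Theta(\sqrt n)$. So
the covariance per bit grows by $\Omega(\delta)$. Before the next level we
recouple to make the signs agree again, which can only increase the covariance.
The calculation is linear in $H$, so it needs only the conditional mean of $H$,
and we can apply it directly to the sequence of bits.

\subsection{Related Work}

The model, the construction and the trade-off are due to Panigrahy and
Popat~\cite{PP}, who were motivated by fractional Brownian motion~\cite{MV}.
Theirs is the only earlier proof of the full theorem that we know. For
unpredictability they reduce to dyadic intervals and sketch the rest. We keep
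the geometric series from their sketch and apply it to a single bit, which makes
the reduction unnecessary.

The upper bound already had a short proof, and we claim no novelty for it.
Section~\ref{sec-upper} gives the doubling argument of~\cite{PP}, arranged to
cover all lengths. The same argument was given earlier for stationary sequences
by Peligrad and Utev~\cite[Proposition 2.1]{PU}, who trace the method to
Ibragimov.

Adding independent copies of an optimally coupled pair is the standard way to
prove subadditivity of the squared Mallows (or Wasserstein) distance. See
Mallows~\cite{Mallows}, Tanaka~\cite{Tanaka} and Bickel and Freedman~\cite{BF}.
Johnson and Samworth~\cite{JS} use it along powers of two to prove the central
limit theorem. R\"osler~\cite{Rosler} applies the same kind of coupling to the
Quicksort recurrence. We borrow this device. What we add is the observation that
it makes the sign feedback in \Opt{} linear. Our final step is a variant of the
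Paley--Zygmund argument.

\subsection{Discussion and Future work}

Two rules for altering the second block appear in~\cite{PP}. One changes bits
independently, and the other changes an exact number of them.
Theorem~\ref{main} is about the first rule, and it has to be, since the second
is not $O(\delta)$-unpredictable. The note in Section~\ref{construct} gives the
details. We do not revisit the separate results of~\cite{PP} on inverting
sequences or on their other walk, \textsc{FRW}.

We have made no attempt to optimize constants. It would be interesting to find
the best coefficient of $\delta\sqrt T\log T$ in the trade-off.

\section{Preliminaries}

We write $\|Z\|_q=(\E|Z|^q)^{1/q}$ and put $\sgn0=0$. A random variable $Z$ is
\emph{symmetric} if $-Z$ has the same law. We use two textbook facts, whose
proofs are recalled in Appendix~\ref{tools}.

\begin{Fact}\label{walk}
Let $W_n$ be a sum of $n$ independent fair signs. Then $\E[W_n^2]=n$,
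$\E[W_n^4]\le3n^2$ and $\E|W_n|\ge\sqrt{n/2}$. If $n$ is even, then
$\E|W_n|\le0.8\sqrt n$.
\end{Fact}

Let $Y,Z$ be symmetric and take finitely many values. Choose nondecreasing
functions $f,g$ such that $f(\xi),g(\xi)$ have the laws of $|Y|,|Z|$ when $\xi$
is uniform on $(0,1)$. The \emph{sorted coupling} of $Y$ and $Z$ is
$(\eta f(\xi),\eta g(\xi))$, where $\eta$ is an independent fair sign.

\begin{Fact}\label{sorted}
The sorted coupling maximizes $\E[YZ]$ among all couplings. It satisfies
$\E[Z\sgn Y]\ge\Pr[Y\ne0]\cdot\E|Z|$.
\end{Fact}

\section{Construction of the Adversarial distribution}\label{construct}

Throughout this section $T=2^kl$ and $\delta$ are as in the first part of
Theorem~\ref{main}. The distribution $\Opt_{l,\delta}(l)$ is uniform on
$\{-1,1\}^l$. For $n=l,2l,\dots,T/2$ we put $p_n=\delta/\sqrt n$ and double the
length by the following \emph{merge}.

\medskip\noindent
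{\sc Optimal Fractal Random Walk} $\Opt_{l,\delta}(2n)$
\begin{enumerate}
\item Take independent samples $S_1,S_2$ of $\Opt_{l,\delta}(n)$, and let
      $\sigma=\sgn h(S_1)$.
\item \emph{Mark} each position of $S_2$ independently with probability $p_n$.
      If $\sigma\ne0$, write $\sigma$ in every marked position.
\item Output $S_1$ followed by the altered $S_2$.
\end{enumerate}

Thus a sample is a function of independent fair \emph{initial bits} and
independent marks. Negating the initial bits negates the sample, so each of its
bits is fair and its height is symmetric. Summing a geometric series over the
merge sizes $n$ gives, for every $x>0$,
\begin{equation}\label{geometric}
 \sum_{n\ge x}p_n\le\frac{(2+\sqrt2)\,\delta}{\sqrt x},
 \qquad\text{and in particular}\qquad \sum_np_n\le\frac15 .
\end{equation}

\noindent{\bf Note:} Step 2 changes each bit opposite to $\sigma$ with probability
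$\delta/\sqrt n$. This is the rule that~\cite{PP} describes as the intended one
and uses for unpredictability. Its displayed definition and its deviation proof
instead change exactly $\delta\sqrt n$ bits, and the two rules are assumed there
to behave alike. In fact the exact-count rule fails to be
$O(\delta)$-unpredictable (Observation~\ref{exact-bad}), so we prove both
properties for the rule above. Our deviation argument also covers the
exact-count rule (Observation~\ref{exact-good}).

\subsection{High deviation}

\begin{theorem}\label{deviation}
With probability at least $10^{-14}$, a sample of $\Opt_{l,\delta}(T)$ has
deviation at least $\sqrt T\,(1+\frac{\delta}{32}\log T)$.
\end{theorem}

\begin{Proof}
Let $H_n$ be the height of a sample of length $n$. Let $c_n$ be the maximum of
$\E[H_nW_n]$ over all couplings, so that $c_l=l$. We first note that
\begin{equation}\label{ties}
 \Pr[H_n\ne0]\ge2/5 .
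\end{equation}
Indeed, the last position of the sample is never in the first half of a merge,
so its initial bit affects no other position. By \eqref{geometric}, with
probability at least $4/5$ it is never marked. In that case it is a fair sign
independent of the other bits, and at most one of its two values makes the
height zero.

\begin{Claim}\label{recurrence}
$c_{2n}\ge(2-p_n)\,c_n+\delta n/4$.
\end{Claim}

\begin{Proof}
Let $(A,U)$ and $(B,V)$ be independent copies of the sorted coupling of $H_n$
and $W_n$. Sample $S_1$ and $S_2$ conditioned on having heights $A$ and $B$,
merge them, and let $H$ be the resulting height. Then $(H,U+V)$ is a coupling of
$H_{2n}$ and $W_{2n}$. With $\sigma=\sgn A$, averaging over the new marks gives
\[
 \E[H\mid A,U,B,V]=A+B+p_n(n\sigma-\sigma^2B).
\]
Multiply by $U+V$ and take expectations. The two pairs are independent and
$B,V$ have mean zero, so
\begin{equation}\label{linear}
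\begin{split}
 c_{2n}\ge\E[H(U+V)]&=2c_n+p_nn\,\E[\sigma U]-p_n\E[\sigma^2]\,c_n\\
 &\ge(2-p_n)\,c_n+p_nn\,\E[\sigma U].
\end{split}
\end{equation}
Finally $p_nn=\delta\sqrt n$, and $\E[\sigma U]\ge\frac25\sqrt{n/2}\ge\sqrt n/4$
by \eqref{ties} and Facts \ref{walk} and~\ref{sorted}.
\end{Proof}

The claim says that
$\frac{c_{2n}}{2n}\ge(1-\frac{p_n}2)\frac{c_n}n+\frac\delta8$. Put
$\lambda=1+\delta k/8$. Iterating $k$ times from $c_l/l=1$ and using
\eqref{geometric}, we get
\[
 \frac{c_T}T\ \ge\ \lambda\prod_n\Big(1-\frac{p_n}2\Big)
 \ \ge\ \lambda\Big(1-\frac12\sum_np_n\Big)\ \ge\ 0.9\,\lambda .
\]

It remains to turn this covariance into a probability. Since $l\le T^{3/4}$, we
have $\lceil\log T\rceil\le4k$. Hence Theorems \ref{unpred} and~\ref{upper},
which are proved below without using the present theorem, give
\begin{equation}\label{second}
 \|H_T\|_2\le\sqrt T\,(1+20\delta k)\le160\,\lambda\sqrt T .
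\end{equation}
Let $F$ be the event $|H_T|\ge\lambda\sqrt T$. In the sorted coupling, split
$\E[H_TW_T]$ according to whether $F$ occurs. By H\"older's inequality and
Fact~\ref{walk},
\begin{align*}
 0.9\,\lambda T\le c_T
 &\le\lambda\sqrt T\,\E|W_T|+\|H_T\|_2\,\|W_T\|_4\,\Pr[F]^{1/4}\\
 &\le0.8\,\lambda T+160\,\lambda T\,(3\Pr[F])^{1/4}.
\end{align*}
Therefore $\Pr[F]\ge1600^{-4}/3>10^{-14}$. As
$\lambda\ge1+\frac\delta{32}\log T$, the theorem follows.
\end{Proof}

\subsection{Unpredictability}

The past can influence a bit $d$ steps ahead only through merges of size
comparable to $d$ or larger, and these rarely mark it.

\begin{theorem}\label{unpred}
$\Opt_{l,\delta}(T)$ is $10\delta$-unpredictable.
\end{theorem}

\begin{Proof}
Let $X$ be a sample and let $S=(X_1,\dots,X_a)$ be the history. If $a=0$, every
guess has expected payoff zero because each bit is fair. So let $a\ge1$, and fix
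a position $t=a+d$ with $d\ge1$.

Call a merge \emph{shared} if its output block contains both positions $a$ and
$t$. The blocks containing $t$ are nested, so the shared merges are the last
ones that involve $t$. Let $Y$ be the bit in position $t$ before the shared
merges, and let $M$ be the event that one of them marks $t$. Outside $M$ we have
$X_t=Y$.

If $a$ and $t$ lie in the same block of length $l$, then $Y$ is the initial bit
at $t$. Otherwise $Y$ is a bit of the sample built on the largest block that
contains $t$ but not $a$. In both cases $Y$ is a fair sign determined by the
initial bits and the marks of unshared merges at positions after $a$. Merges pass
information only from left to right, so $S$ is determined by the initial bits
and marks at positions up to $a$. Hence $Y$, $M$ and $S$ are independent.

A shared merge of two blocks of length $n$ has $2n>d$. So by \eqref{geometric},
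\[
 \big|\E[X_t\mid S]\big|=\big|\E[X_t\mathbf 1_M\mid S]\big|
 \le\Pr[M]\le\sum_{n\ge d/2}p_n\le\frac{5\delta}{\sqrt d}.
\]
Any guess for the next $m$ bits therefore has conditional expected payoff at
most $\sum_{d=1}^m5\delta/\sqrt d\le10\delta\sqrt m$.
\end{Proof}

\section{Deviation upper bound}\label{sec-upper}

We finish with the doubling argument of \cite{PP,PU}. It uses only the two
constant guesses, so Theorem~\ref{main} also holds if the algorithm must bet on
one direction for the whole interval.

\begin{theorem}\label{upper}
If $X\in\{-1,1\}^T$ has a $\delta$-unpredictable distribution, then
$\|h(X)\|_2\le\sqrt T\,(1+\frac\delta2\lceil\log T\rceil)$.
\end{theorem}

\begin{Proof}
Put $g_j=1+\delta j/2$. We show by induction on $j$ that the height of any
interval of length $m\le2^j$ has second moment at most $mg_j^2$. This is clear
for $j=0$. Cut an interval of length $m\le2^{j+1}$ into consecutive parts of
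lengths $m_1,m_2\le2^j$, with heights $A,B$. Unpredictability gives
$|\E[B\mid A]|\le\delta\sqrt{m_2}$, and so
\[
 2\,\E[AB]\le2\delta\sqrt{m_2}\,\|A\|_2\le2\delta g_j\sqrt{m_1m_2}\le\delta g_jm .
\]
Thus $\E[(A+B)^2]\le m(g_j^2+\delta g_j)\le mg_{j+1}^2$.
\end{Proof}

\begin{thebibliography}{9}

\bibitem{BF}
Bickel, P.J., Freedman, D.A.:
Some asymptotic theory for the bootstrap.
Ann. Statist. \textbf{9} (1981) 1196--1217

\bibitem{JS}
Johnson, O., Samworth, R.:
Central limit theorem and convergence to stable laws in Mallows distance.
Bernoulli \textbf{11} (2005) 829--845

\bibitem{Mallows}
Mallows, C.L.:
A note on asymptotic joint normality.
Ann. Math. Statist. \textbf{43} (1972) 508--515

\bibitem{MV}
Mandelbrot, B.B., Van Ness, J.W.:
Fractional Brownian motions, fractional noises and applications.
SIAM Review \textbf{10} (1968) 422--437

\bibitem{PP}
Panigrahy, R., Popat, P.:
Fractal structures in adversarial prediction.
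arXiv:1304.7576 (2013)

\bibitem{PU}
Peligrad, M., Utev, S.:
A new maximal inequality and invariance principle for stationary sequences.
Ann. Probab. \textbf{33} (2005) 798--815

\bibitem{Rosler}
R\"osler, U.:
A limit theorem for ``Quicksort''.
RAIRO Inform. Th\'eor. Appl. \textbf{25} (1991) 85--100

\bibitem{Tanaka}
Tanaka, H.:
An inequality for a functional of probability distributions and its application
to Kac's one-dimensional model of a Maxwellian gas.
Z. Wahrscheinlichkeitstheorie verw. Gebiete \textbf{27} (1973) 47--52

\end{thebibliography}

\appendix

\section{Miscellaneous Observations}

This appendix is not needed for Theorem~\ref{main}. It concerns the
\emph{exact-count rule}, in which Step 2 changes $r_n=\lceil\delta\sqrt n\rceil$
of the bits of $S_2$ that equal $-\sigma$, or all of them if there are fewer. It
does not matter below how these bits are chosen.

\begin{observation}\label{exact-bad}
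Under the exact-count rule the distribution is not $c$-unpredictable for any
$c<1$, however small $\delta>0$ is.
\end{observation}

\begin{Proof}
Apply Definition~\ref{unpredictable} to intervals of length one. If $c<1$, both
values of the next bit are possible after every history, so every sequence has
positive probability. But the exact-count rule never outputs $T/2$ ones followed
by $T/2$ minus ones.
\end{Proof}

\begin{observation}\label{exact-good}
If $1/\sqrt l\le\delta\le\sqrt l/40$, then Theorem~\ref{deviation} also holds
under the exact-count rule.
\end{observation}

\begin{Proof}
Redefine $p_n=r_n/n$. Then $\delta\sqrt n\le p_nn\le2\delta\sqrt n$ and
$\sum_np_n\le1/5$. In the notation of Claim~\ref{recurrence},
\[
 H=A+B+\sigma D,\qquad D=\min(2r_n,\,n-\sigma B)\ge0 ,
\]
so heights remain symmetric. It suffices to check \eqref{ties}, the lower bound
on $c_{2n}$ in \eqref{linear}, and \eqref{second}.

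If $A=0$ then $H=B$, and if $A\ne0$ then $H\ne0$ whenever $\sigma B\ge0$.
Starting from $\Pr[W_l\ne0]\ge1/2$, induction gives $\Pr[H_n\ne0]\ge1/2$, which
implies \eqref{ties}.

Next, $\E[H(U+V)]=2c_n+\E[\sigma DU]+\E[\sigma DV]$. We have $\sigma U\ge0$, and
$D=2r_n$ whenever $\sigma B\le0$. That event has probability at least $1/2$
given $(A,U)$, so $\E[\sigma DU]\ge r_n\E[\sigma U]$. Since $|B|\le n$, we also
have $0\le2r_n-D\le2p_n\max(\sigma B,0)$. Using $\E[\sigma V]=0$ and the symmetry
of the pair $(B,V)$, we obtain
\[
 \E[\sigma DV]=-\E[\sigma(2r_n-D)V]\ge-p_n\E|BV|=-p_nc_n .
\]
This gives the bound in \eqref{linear}.

Finally, $\|H_{2n}\|_2\le\sqrt2\,\|H_n\|_2+4\delta\sqrt n$ by the triangle
inequality. Hence $\|H_T\|_2\le\sqrt T(1+3\delta k)$, which implies
\eqref{second}.
\end{Proof}

\section{Basic tools}\label{tools}

\noindent{\bf Proof of Fact~\ref{walk}:}
Expanding the powers gives $\E[W_n^2]=n$ and $\E[W_n^4]=3n^2-2n$. For even $n$ we
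have $\E|W_n|=n\binom n{n/2}2^{-n}$. Passing from $n$ to $n+2$ therefore
multiplies $\E|W_n|/\sqrt n$ by $(n+1)/\sqrt{n(n+2)}>1$. So along even $n$ this
quantity increases from $1/\sqrt2$ to its limit, which is $\sqrt{2/\pi}<0.8$ by
Stirling's formula. For odd $n$ we have $W_n\ne0$, and so
$\E|W_n|=\E|W_{n+1}|\ge\sqrt{n/2}$. \hfill$\square$

\medskip\noindent{\bf Proof of Fact~\ref{sorted}:}
In any coupling,
\begin{align*}
 \E[YZ]\le\E|YZ|
 &=\int_0^\infty\!\!\int_0^\infty\Pr[\,|Y|>y,\ |Z|>z\,]\,dy\,dz\\
 &\le\int_0^\infty\!\!\int_0^\infty
   \min\big(\Pr[\,|Y|>y\,],\ \Pr[\,|Z|>z\,]\big)\,dy\,dz .
\end{align*}
In the sorted coupling $YZ\ge0$ and the two events are nested, so equality holds
throughout. Also, $\E[Z\sgn Y]$ is the integral of $g$ over $\{f>0\}$. This set
is a final segment of $(0,1)$ of length $\Pr[Y\ne0]$. Since $g$ is nondecreasing,
its average there is at least its overall average $\E|Z|$. \hfill$\square$

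\end{document}
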